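# On the Verification Complexity of Uniform Goldstein Stationarity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalavasis, Stavropoulos and Zampetakis proved that a deterministic algorithm needs $\Omega(2^d)$ function values to find, or even verify, a uniform Goldstein stationary point of a bounded Lipschitz function on $\mathbb{R}^d$. We give a simpler proof, for the same function class and with the better bound $(7/2)^d/31$. The hard function is a minimum of three elementary functions. It is never differentiated, and the analysis consists of averaging one inequality between two of its values. The same argument with a thinner ramp gives $d^{d/2}2^{\Omega(d)}$ queries, which is optimal for verification up to a factor $2^{O(d)}$.

## 1 Introduction

Consider minimizing a bounded $L$-Lipschitz function $f:\mathbb{R}^d\to\mathbb{R}$, with no assumption of smoothness or convexity. Global minima are out of reach in this generality, and so are points with a small generalized gradient (Zhang et al., 2020). The solution concepts in use therefore combine information from a whole ball around a point.

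**Goldstein Stationary Points.** A point $x$ is Goldstein $(\epsilon,\delta)$-stationary if some convex combination of generalized gradients, taken within distance $\delta$ of $x$, has norm at most $\epsilon$ (Goldstein, 1977).

**Uniform Goldstein Stationary Points.** Randomized smoothing leads to a stronger notion, which is our subject. Throughout, $\mathbb{B}$ is the closed Euclidean unit ball centered at the origin.

**Definition 1** (Uniform Goldstein Stationary Point). *Let $f_\delta(x)=\mathbb{E}[f(x+\delta u)]$, with $u$ uniform in $\mathbb{B}$. A point $x$ is **$(\epsilon,\delta)$-uniformly stationary** for $f$ if $\|\nabla f_\delta(x)\|_2\le\epsilon$.*

The definition makes sense because $f_\delta$ is continuously differentiable for Lipschitz $f$. Lin et al. (2022) show that such points are Goldstein stationary, and that a randomized algorithm finds them from polynomially many function values. The main theorem of Kalavasis, Stavropoulos & Zampetakis (henceforth KSZ) says that deterministic algorithms need exponentially many values, even with the help of a prover. This is their Theorem 2, stated formally as their Theorem 6 and Corollary 1.

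**Main Questions.** The original proof builds a function by cases, multiplies it by a cutoff, and estimates its gradient region by region.

**Q1.** *Can the lower bound be proved without gluing and without gradient estimates?*

**Q2.** *Is $2^{\Theta(d)}$ the right order of growth?*

**Our Contribution.** Our main purpose is to answer **Q1**. The answer to **Q2** is a by-product, and nothing in the first result depends on it.

**Result I (Section 3).** We prove the main theorem of KSZ in full, with their Lipschitz constant and their bound on the values. The only geometric fact used is that the volume of a ball of radius $r$ is proportional to $r^d$.

**Theorem 1** (Informal, see Theorem 3, Corollary 1). *Deterministically finding or verifying a uniform Goldstein point takes at least $(7/2)^d/31$ function values.*

**Result II (Section 4).** A change of parameters gives a superexponential bound, and a simple verifier matches it.

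**Theorem 2** (Informal, see Corollary 2). *The deterministic zeroth-order complexity of verifying uniform Goldstein points is $d^{d/2}2^{\Theta(d)}$.*

### 1.1 Prior Work

The closest work is that of KSZ. We keep their outline: answer every query with zero, hide the queries in small holes of a linear function, and bound the volume of the holes. What changes is the construction and its analysis.

They define a function by two cases, check continuity across the seam, and bound its gradient by a quantity that grows with the distance from the candidate point. They then repair this growth with a three-case radial cutoff, apply the product rule, and pass from piecewise gradient bounds to a global Lipschitz bound. Finally they invoke the identity $\nabla f_\delta(x)=\mathbb{E}[\nabla f(x+\delta u)]$. None of these steps appears here. Taking a minimum makes the Lipschitz, range and interpolation conditions immediate. It also keeps the function below a ramp everywhere, and this one-sided comparison replaces the gradient computation.

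The truncated distance to the sample points, together with a volume bound, is a classical way to fool integration rules for Lipschitz functions (Sukharev, 1979; Hinrichs et al., 2014). We borrow this device and truncate at a ramp instead of a constant.

For ordinary Goldstein points, Jordan et al. (2023) and Tian & So (2024) give deterministic lower bounds linear in $d$. Kornowski (2026) and Ding & Yuan (2026) give exponential ones, which hold even for local oracles. Both of the latter proofs use a spherical measure estimate to find a direction that is not too aligned with any difference of two queries. They then build an interpolant, control its subgradients along that direction, and truncate it. These works solve a harder problem by longer arguments. Their theorems also assume that $L\delta$ is smaller than the allowed initial gap, which fails for the constants of KSZ.

## 2 Setup and Problem Definition

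**Black-Box Oracle Access.** Let $\mathcal{F}(L,\Delta)$ be the class of $L$-Lipschitz functions from $\mathbb{R}^d$ to $[-\Delta,\Delta]$. An algorithm knows $d,L,\Delta,\epsilon,\delta$, and may adaptively request exact values of an unknown $f\in\mathcal{F}(L,\Delta)$ at arbitrary points. Only these queries are counted. We write $\operatorname{dist}(x,S)$ for the Euclidean distance from $x$ to $S$, with $\operatorname{dist}(x,\emptyset)=+\infty$.

**Finding & Verification Complexity.** We consider the three tasks of KSZ. All algorithms are deterministic, and verifiers may exchange messages with a computationally unbounded prover.

**Definition 2** (Finding). *A **finding algorithm** outputs an $(\epsilon,\delta)$-uniformly stationary point $x^\star$ of $f$.*

**Definition 3** (Strong Verification). *A **strong verifier** receives a point $x^\star$ and accepts or rejects it.*

- *(Completeness) If $x^\star$ is $(\epsilon/2,\delta)$-uniformly stationary, some prover makes the verifier accept.*
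- *(Soundness) Whatever the prover does, an accepted point is $(\epsilon,\delta)$-uniformly stationary.*

**Definition 4** (Weak Verification). *A **weak verifier** outputs a point $x^\star$ and accepts or rejects it.*

- *(Completeness) If $f$ has an $(\epsilon/2,\delta)$-uniformly stationary point, some prover makes the verifier accept.*
- *(Soundness) Whatever the prover does, an accepted point is $(\epsilon,\delta)$-uniformly stationary.*

## 3 Verification Lower Bounds via a Pointwise Minimum

The lower bound rests on a function that vanishes at all the queries and is not uniformly stationary at the proposed point.

**Theorem 3** (Construction via a Minimum). *Let $\epsilon,\delta>0$, let $x^\star\in\mathbb{R}^d$, and let $S\subset\mathbb{R}^d$ satisfy $|S|<(7/2)^d/31$. Some function $f:\mathbb{R}^d\to[0,4\epsilon\delta]$ vanishes on $S$ and has the following properties:*

1. *$f$ is $14\epsilon$-Lipschitz.*
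2. *$\|\nabla f_\delta(x^\star)\|_2>\epsilon$.*

This contains Theorem 6 of KSZ, which assumes $|S|\le 2^{d-3}$ and allows values in $[-4\epsilon\delta,4\epsilon\delta]$. Indeed, $(7/2)^d/31=\frac{343}{248}(7/2)^{d-3}>2^{d-3}$ for $d\ge3$, and for $d\le2$ such a set is empty.

For intuition, take $\epsilon=\delta=1$ and $x^\star=0$. The function is

$$f(x)=\min\Big\{\,4,\ \ \tfrac12|3x_1+5|,\ \ 14\operatorname{dist}(x,S)\Big\}.\tag{1}$$

On the unit ball it equals a ramp of slope $3/2$, except in holes of radius at most $2/7$ around the points of $S$. It never exceeds the ramp. So a downhill step that starts outside the holes loses at least as much height as the ramp does, even if it lands in a hole. Few steps start inside a hole. The complete proof is in Appendix A.

**Corollary 1.** *Let $\epsilon,\delta>0$. Every deterministic zeroth-order weak verifier, strong verifier or finding algorithm for $\mathcal{F}(14\epsilon,4\epsilon\delta)$ makes at least $(7/2)^d/31$ queries in the worst case. In particular, it makes $\Omega(2^d)$ queries.*

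*Proof.* Run the algorithm on the zero function, for which every point is $(0,\delta)$-uniformly stationary. Give a strong verifier any input point, and give either kind of verifier the prover guaranteed by completeness. The run queries a set $S$ and ends by finding or accepting a point $x^\star$.

If $|S|<(7/2)^d/31$, take $f$ from Theorem 3 and run the algorithm on $f$, with a prover that repeats the same messages. Since $f$ vanishes on $S$, the two runs coincide. Thus $x^\star$ is found or accepted, although it is not $(\epsilon,\delta)$-uniformly stationary for $f$. □

## 4 Tight Dimension Dependence for Uniform Stationarity

The radius of a hole is the height of the ramp divided by the Lipschitz constant. Most of the unit ball lies within $O(1/\sqrt d)$ of the hyperplane $x_1=0$, so the ramp only has to rise across this slab. That shrinks the holes by a factor of order $\sqrt d$. In this section $\epsilon,\delta>0$ and $\lambda=L/\epsilon\ge2$.

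**Theorem 4** (Construction via a Thin Ramp). *Let $x^\star\in\mathbb{R}^d$, and let $S\subset\mathbb{R}^d$ satisfy $|S|<\frac1{4\lambda}(\lambda\sqrt d/9)^d$. Some $L$-Lipschitz function $f:\mathbb{R}^d\to[0,9\epsilon\delta/\sqrt d]$ vanishes on $S$ and has $\|\nabla f_\delta(x^\star)\|_2>\epsilon$.*

Conversely, it suffices to query a net at the same scale.

**Theorem 5** (Verification via a Net). *For $L$-Lipschitz functions, there is a deterministic strong verifier that makes at most $(1+16\lambda\sqrt d)^d$ queries and needs no prover.*

Both proofs are in Appendix B.

**Corollary 2.** *For $d\ge6$, the deterministic zeroth-order query complexities of weak and strong verification for $\mathcal{F}(14\epsilon,4\epsilon\delta)$ lie between $\frac1{56}(14\sqrt d/9)^d$ and $(1+224\sqrt d)^d$. The lower bound also holds for finding.*

*Proof.* Since $9/\sqrt d\le4$, the proof of Corollary 1 applies with Theorem 4 in place of Theorem 3. Theorem 5 gives the strong verifier. It becomes a weak verifier when the prover supplies $x^\star$. □

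For the same class, an ordinary Goldstein point can be found deterministically from $2^{O(d)}$ values (Ding & Yuan, 2026, Theorem 2.3). In high dimension, uniform Goldstein points are therefore strictly harder to find in this model.

## References

Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13, 1977.

A. Hinrichs, E. Novak, M. Ullrich and H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions II. *Journal of Complexity*, 30, 2014. arXiv:1304.3372.

M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

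A. Kalavasis, K. Stavropoulos and M. Zampetakis. On the verification complexity of deterministic nonsmooth nonconvex optimization. Manuscript.

G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

T. Lin, Z. Zheng and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

E. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

A. Sukharev. Optimal numerical integration formulas for some classes of functions of several variables. *Soviet Mathematics Doklady*, 20, 1979.

L. Tian and A. M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. *Mathematical Programming*, 2024.

J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

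## A Proof of Theorem 3

We may assume $\epsilon=\delta=1$ and $x^\star=0$: if $f$ works in this case for the set $(S-x^\star)/\delta$, then $x\mapsto\epsilon\delta\,f((x-x^\star)/\delta)$ works in general. Write $\bar f$ for $f_\delta$ with $\delta=1$, and let

$$f(x)=\min\Big\{\,4,\ \ \tfrac12|3x_1+5|,\ \ 14\operatorname{dist}(x,S)\Big\},$$

omitting the last entry if $S$ is empty. Each entry is nonnegative and $14$-Lipschitz. Hence $f$ is $14$-Lipschitz, takes values in $[0,4]$, and vanishes on $S$.

Call $u\in\mathbb{B}$ *bad* if $\operatorname{dist}(u,S)<2/7$, and *good* otherwise. The bad points occupy a fraction $p\le|S|(2/7)^d<1/31$ of $\mathbb{B}$.

Fix $0<t\le2/3$. At a good point $u$, the middle entry is at most $4$ and the last is at least $4$, so $f(u)=\frac12(3u_1+5)$. Since $3(u_1-t)+5\ge0$, the middle entry also gives

$$f(u-te_1)\le\tfrac12\big(3(u_1-t)+5\big)=f(u)-\tfrac32t.$$

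At a bad point, $f(u-te_1)\le f(u)+14t$ by the Lipschitz bound. Averaging over $u\in\mathbb{B}$, we get

$$\frac{\bar f(0)-\bar f(-te_1)}{t}\ \ge\ \tfrac32(1-p)-14p\ =\ \frac{3-31p}{2}.$$

Letting $t\to0$ yields $\|\nabla\bar f(0)\|_2\ge(3-31p)/2>1$. □

## B Proof of Theorems 4 and 5

Rescale as in Appendix A, so that $\epsilon=\delta=1$, $x^\star=0$ and $L=\lambda$.

For Theorem 4, put $w=1/\sqrt d$ and

$$\rho(x)=\min\{9w,\ \max\{0,\,2x_1+5w\}\},\qquad f(x)=\min\{\rho(x),\ \lambda\operatorname{dist}(x,S)\}.$$

Since $\lambda\ge2$, the function $f$ is $\lambda$-Lipschitz. It takes values in $[0,9w]$ and vanishes on $S$. Now call $u\in\mathbb{B}$ bad if $\operatorname{dist}(u,S)<9w/\lambda$. The bad points occupy a fraction $p\le|S|(9w/\lambda)^d<1/(4\lambda)$ of $\mathbb{B}$.

Fix $0<t\le w/2$. At a bad point, $f(u)-f(u-te_1)\ge-\lambda t$. At a good point $f(u)=\rho(u)$, and $f\le\rho$ everywhere, so

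$$f(u)-f(u-te_1)\ge\rho(u)-\rho(u-te_1).$$

The right side is always nonnegative, and it equals $2t$ when $|u_1|\le2w$. By Markov's inequality this last event has probability at least $3/4$, because $\mathbb{E}[u_1^2]=\mathbb{E}\|u\|_2^2/d\le w^2$. Averaging, dividing by $t$ and letting $t\to0$, we obtain

$$\|\nabla\bar f(0)\|_2\ \ge\ 2\big(\tfrac34-p\big)-\lambda p\ \ge\ \tfrac32-2\lambda p\ >\ 1.$$

This proves Theorem 4. □

For Theorem 5, we use the following form of the divergence theorem (Flaxman et al., 2005). If $h:\mathbb{R}^d\to\mathbb{R}$ is Lipschitz and $z$ is uniform on the unit sphere, then $\nabla\bar h(0)=d\,\mathbb{E}[h(z)z]$.

Let $r=1/(8\lambda\sqrt d)$, and let $N$ be a maximal subset of the unit sphere with pairwise distances greater than $r$. Every point of the sphere is within $r$ of $N$. The balls of radius $r/2$ around the points of $N$ are disjoint and lie in $(1+r/2)\mathbb{B}$, so $|N|\le(1+2/r)^d=(1+16\lambda\sqrt d)^d$.

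The verifier queries $f$ on $N$ and forms the extension of McShane (1934),

$$g(x)=\min_{s\in N}\{f(s)+\lambda\|x-s\|_2\}.$$

It accepts exactly when $\|\nabla\bar g(0)\|_2\le3/4$, a test that needs no further queries.

Since $f$ is $\lambda$-Lipschitz, $0\le g-f\le2\lambda r$ on the sphere. Every unit vector $v$ satisfies $\mathbb{E}[\langle v,z\rangle^2]=1/d$, and therefore

$$|\langle v,\nabla\bar g(0)-\nabla\bar f(0)\rangle|\le2\lambda rd\;\mathbb{E}|\langle v,z\rangle|\le2\lambda r\sqrt d=\tfrac14.$$

Thus $\|\nabla\bar g(0)-\nabla\bar f(0)\|_2\le1/4$. The verifier accepts whenever $\|\nabla\bar f(0)\|_2\le1/2$, and it accepts only if $\|\nabla\bar f(0)\|_2\le1$. □
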